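# On the Cost of Nondecreasing Sample Sizes in Sample Average Approximations for Smooth Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely a feedback policy for selecting sample sizes can approach the cost of a schedule tailored to the problem instance. The setting is the projected gradient method with constant step size, applied to smooth, strongly convex stochastic programs. A policy may observe the objective exactly, but only near the iterates. Let $V$ be the least cost of a nondecreasing schedule of minimum sample sizes that yields a near-optimal solution from every starting point with probability at least $7/8$. We show that every policy that never decreases the sample size has expected cost of order at least $V^2$ on instances with arbitrarily large $V$. This remains true if the tolerance of the policy is relaxed by any fixed factor. The dimension of these instances grows with $V$. Without the relaxation, we also obtain the exponent $(1+\sqrt5)/2$ with two variables and an exponent above $1.99$ with seven. The exponent 2 is sharp, because the additive policy costs at most $5V^2$. More generally, if the sample size may fall to the power $\gamma\in(0,1]$ of its running maximum, then the best possible exponent is $1+\gamma$.

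## 1 Introduction

In variable sample average approximations (VSAA), an optimization algorithm is applied to a sequence of sample averages, and the user must decide how large each sample should be. Royset [14], building on [5, 13], formulates this decision as a sample-size control problem: minimize the expected computational cost of reaching an $\epsilon$-optimal solution. An optimal control depends on the unknown instance. The policy proposed in [14] therefore estimates the optimal value, the rate of convergence, and the sampling error during the calculations, and solves a surrogate dynamic program. It performs well in numerical tests, but its cost is not compared with the optimal value of the control problem. We ask how well any policy of this kind can do in that comparison.

The policy in [14] shares a feature with most others in the literature: its sample size never decreases. This is the case for the schedules in [10, 12] and for the dynamic sampling methods in [2, 3]. The restriction appears harmless. For a fixed instance and a vanishing tolerance, suitably increasing sample sizes attain the best possible rate [10, 11, 15]. Schedules that are optimized for a known model also tend to increase, sometimes only near the end of the calculations [17].

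We show that the restriction can square the cost when the instance is unknown. We consider the projected gradient method with constant step size on smooth, strongly convex problems, and policies that observe the problem only near the iterates. The benchmark $V$ is the cost of the best nondecreasing schedule of minimum sample sizes for the instance; see Definition 3. The optimal value of the control problem is at most $8V/7$, so our lower bounds also hold relative to that value. We obtain the following results.

1. With $d\ge2$ variables, no policy with nondecreasing sample sizes can guarantee an expected cost of $o(V^{p_d})$. Here $p_2\approx1.618$, $p_3\approx1.839$, and $p_d\to2$ exponentially fast (Theorem 1).
2. Suppose that the sample size may fall to $\varphi(\bar N)$, where $\bar N$ is the largest size used so far and $\varphi$ is as in Definition 2. If the dimension is unrestricted, then no policy can guarantee $o(V\varphi(V))$, even with its tolerance relaxed by a fixed factor (Theorem 2).
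3. The second bound is sharp whenever $\varphi$ grows at least logarithmically. For nondecreasing sample sizes it is attained by the additive policy $N_t=t$, which uses no feedback (Theorem 3 and Corollary 1).

The lower bounds allow randomization, adaptive stage lengths, and independent or nested samples. They hold even if the policy knows the sampling distribution and a valid rate of convergence coefficient, and observes exact objective values at no cost.

Methods that let the sample size decrease are developed in [1, 7], where the decreases are supported by numerical evidence. We are not aware of an earlier lower bound showing that decreases are needed to compete with a tailored schedule. Two lines of work are close in spirit. Carmon and Hinder [4] bound the price of unknown parameters in nonsmooth stochastic convex optimization. Their obstruction is statistical and applies to every algorithm, while ours shrinks to at most a logarithmic factor once the sample size may decrease freely. Shen and Li [16] show that, on convex quadratics with a prescribed budget, feedback does not improve on the minimax risk of randomized batching and averaging plans. Their criterion is the largest risk over a class, whereas we compare costs instance by instance.

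Our constructions use two known devices. Instances that agree wherever the algorithm has looked go back to Nemirovski and Yudin [9]. Orthogonality of sampling errors in high dimension is used against feedback in [16], among other places. The upper bound in Theorem 3 is a routine dovetailing argument of the type in [6, 8], and we include it to show that the lower bound is sharp.

Section 2 defines the policies and the benchmark. Section 3 proves the lower bounds, and Section 4 gives matching policies. The appendix contains the proofs of two lemmas.

## 2 Problem Statements

### 2.1 Stochastic Program and Sampling Algorithm

An *instance* consists of a distribution $\mathbb P$ on a set $\Omega$, a convex compact set $X\subset\mathbb R^d$, an initial solution $x_0\in X$, and a random function $F:X\times\Omega\to\mathbb R$ with finite expectation. The problem is

$$\mathbf P:\quad \min_{x\in X} f(x),\qquad f(x):=\mathbb E[F(x,\omega)].$$

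We write $f^*$ for its optimal value and $X^*_\epsilon:=\{x\in X\mid f(x)-f^*\le\epsilon\}$.

**Assumption 1** *There is a $\mu\in(0,1)$ such that, for every $\omega\in\Omega$, the function $F(\cdot,\omega)$ is continuously differentiable, and both $F(\cdot,\omega)-\frac\mu2\|\cdot\|^2$ and $\frac12\|\cdot\|^2-F(\cdot,\omega)$ are convex on $X$.*

Thus all curvatures lie between $\mu$ and 1. Let $\omega_1,\omega_2,\ldots$ be independent with distribution $\mathbb P$. For a finite nonempty set $I\subset\mathbb N$, let $f_I(x):=|I|^{-1}\sum_{l\in I}F(x,\omega_l)$. We denote the projection onto $X$ by $\Pi_X$.

**Algorithm 1 (Projected Gradient Method with Variable Samples)**

**Data.** An instance and a policy for Step 1.

**Step 0.** Set $t=1$.

**Step 1.** Draw zero or more new points from $\omega_1,\omega_2,\ldots$, in order. Select a finite nonempty index set $I_t$ that consists of all the new points and any of those drawn earlier. Set $N_t=|I_t|$.

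**Step 2.** Compute $x_t=\Pi_X(x_{t-1}-\nabla f_{I_t}(x_{t-1}))$.

**Step 3.** Replace $t$ by $t+1$ and go to Step 1.

Iteration $t$ costs $N_t$. We let $C_\epsilon$ be the total cost incurred until the first iterate in $X^*_\epsilon$ is obtained, with $C_\epsilon=\infty$ if there is none. A sample is *fresh* if it contains only new points. A stage of [14] with sample size $N$ and $n$ iterations is a fresh sample that is kept for $n$ iterations, at cost $Nn$. We charge nothing for estimating objective values.

Step 2 is an algorithm map of the kind treated in [14]. To see this, let $x^+$ be the result of one step from $x$ on $f_I$, and let $\hat x$ minimize $f_I$ over $X$. Assumption 1 gives

$$f_I(x^+)\le\min_{u\in X}\Big\{f_I(u)+\tfrac{1-\mu}2\|u-x\|^2\Big\}\le(1-\mu)f_I(x)+\mu f_I(\hat x),$$

where the second inequality uses $u=(1-\mu)x+\mu\hat x$. Hence, the uniform linear convergence assumed in [14] holds with coefficient $\theta=1-\mu$.

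Moreover, $\langle\nabla f_I(x),x^+-x\rangle\le-\|x^+-x\|^2$, so that $f_I(x^+)-f_I(x)\le\frac12\langle\nabla f_I(x),x^+-x\rangle$. An Armijo rule with parameter $1/2$ that backtracks from the unit step therefore generates the same iterates.

### 2.2 Policies and Benchmark

A policy makes the choices in Step 1 as measurable functions of its own random numbers, the points drawn so far, and its information about the instance. We call instances *compatible* if they have the same $\mathbb P$, $X$, and $x_0$ and satisfy Assumption 1 with a common $\mu$. A policy may be given all of these data.

**Definition 1** *A policy is local if the following holds for any two compatible instances with random functions $F$ and $F'$, run with the same sample points and random numbers. If the runs agree through iteration $t-1$, and $F(\cdot,\omega)=F'(\cdot,\omega)$ for all $\omega$ on a neighborhood of each of $x_0,\ldots,x_{t-1}$, then the policy makes the same choices in iteration $t$.*

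A local policy may use the exact values of $f$, $\nabla f$, and the variance of $F$ at all past iterates. It may also be designed for a given list of instances, as long as it is not told which one it faces.

**Definition 2** *A floor is a nondecreasing function $\varphi:[1,\infty)\to[1,\infty)$ such that $\varphi(1)=1$ and $\varphi(v)/v$ is nonincreasing. A policy respects $\varphi$ if $N_t\ge\varphi(\bar N_t)$ for all $t$, where $\bar N_t:=\max_{l\le t}N_l$.*

The floor $\varphi(v)=v$ describes the *nondecreasing* policies, and $\varphi\equiv1$ imposes no restriction. Other examples are $v^\gamma$ with $\gamma\in(0,1)$, and $1+\ln v$. Every floor satisfies

$$\varphi(av)\le a\varphi(v)\quad\text{for all }a,v\ge1.\tag{1}$$

The receding-horizon policy of [14] is local and nondecreasing.

**Definition 3** *A schedule of positive integers $M_1\le\cdots\le M_T$ is $\epsilon$-sufficient for an instance if the following holds for every starting point in $X$ and all integers $N_t\ge M_t$. After $T$ iterations with fresh samples of sizes $N_1,\ldots,N_T$, the iterate lies in $X_\epsilon^*$ with probability at least $7/8$. The benchmark $V_\epsilon$ is the infimum of $\sum_t M_t$ over all $\epsilon$-sufficient schedules.*

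This is the kind of statement that a convergence analysis provides. For example, a bound $e_t\le\theta e_{t-1}+c/N_t$ on the expected optimality gap $e_t$ yields sufficient schedules through Markov's inequality.

Repeating a sufficient schedule until $X^*_\epsilon$ is reached is an admissible policy in the control problem of [14]. The optimal value $J^*_\epsilon$ of that problem, with stage cost $Nn$, therefore satisfies

$$J^*_\epsilon\le\tfrac87V_\epsilon.\tag{2}$$

We state the lower bounds for $\epsilon=1$. Any other tolerance follows by replacing $F(x,\omega)$ with $\epsilon F(x/\sqrt\epsilon,\omega)$ and multiplying $X$ and $x_0$ by $\sqrt\epsilon$.

## 3 Lower Bounds

Our instances have variables $x=(y,z)$, with $z$ scalar. The variable $y$ is affected by sampling error and needs large samples, but only at the end of the calculations. The variable $z$ is free of sampling error and may need many iterations. A tailored schedule carries out those iterations with samples of size one.

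A local policy cannot tell how much work remains in $z$. If it postpones the large samples, it wastes effort on the instances in which $z$ is already good enough. If it does not, it must carry out the remaining iterations at a high price.

All the instances have finitely many scenarios, so the moment conditions in [14] hold trivially.

### 3.1 A Slow Coordinate

The next lemma gives functions with different initial optimality gaps that look identical for $K$ iterations.

**Lemma 1** *Let $K\in\mathbb N$, $s>0$, $\bar\Gamma\ge(K+1)s^2$, $Z=2\bar\Gamma/s+s$, and $0<\mu\le s/(2Z)$. For each $\Gamma\in[(K+1)s^2,\bar\Gamma]$ there is a $\mu$-strongly convex function $\psi_\Gamma$ on $[0,Z]$ with 1-Lipschitz derivative and the following properties. Here $\Delta_\Gamma:=\psi_\Gamma-\min\psi_\Gamma$, and $z_0,z_1,\ldots$ are the projected gradient iterates with unit step.*

*(i) If $z_0=0$, then $z_0,\ldots,z_K$ do not depend on $\Gamma$, all the functions $\psi_\Gamma$ coincide near these points, and $\Delta_\Gamma(z_t)\ge\Gamma-Ks^2$ for $t\le K$.*

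*(ii) For every $z_0\in[0,Z]$ and $t\ge1$, $\Delta_\Gamma(z_t)\le\max\{0,\Gamma-ts^2/8\}$.*

**Proof:** See Appendix. □

### 3.2 Nondecreasing Policies in Fixed Dimension

For $d\ge2$, let $p_d\in(1,2)$ be the unique positive solution of

$$p^{-1}+p^{-2}+\cdots+p^{-d}=1.\tag{3}$$

Then $p_2=(1+\sqrt5)/2$, the sequence $p_d$ increases, and summing the series gives $2-p_d=p_d^{-d}$.

**Theorem 1** *For all integers $d\ge2$ and $K\ge1$, there are $d$ compatible instances in $\mathbb R^d$ with the following property. For every local nondecreasing policy, one of the instances and some $v\in[\sqrt K,K]$ satisfy*

$$V_1\le64\,d\,v\qquad\text{and}\qquad\mathbb E[C_1]\ge\frac{v^{p_d}}{4d}.$$

**Proof:** First, we construct the instances. Write $p=p_d$, $a_i=\sum_{l=1}^ip^{-l}$, and $m_i=\lceil K^{a_i}\rceil$ for $i=0,\ldots,d$. Then $1=m_0\le\cdots\le m_d=K$ by (3), and

$$pa_i=1+a_{i-1},\qquad i=1,\ldots,d.\tag{4}$$

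Let $\omega\in\mathbb R^{d-1}$ have components $(2m_i\xi_i-1)/\sqrt{m_i}$, where the $\xi_i$ are independent Bernoulli variables with means $1/(2m_i)$. Each component has mean zero, variance at most 2, and absolute value at most $2\sqrt K$.

Put $m=m_{d-1}$ and $s^2=1/(8Km)$, and let

$$\Gamma_i=1-\frac1{4m_i}\quad(1\le i<d),\qquad\Gamma_d=\bar\Gamma=1+\frac1{4m}.$$

Since $(K+1)s^2\le1/4$, Lemma 1 applies with $\mu=s/(2Z)$. Instance $i$ has

$$F(y,z,\omega)=\tfrac12\|y\|^2-\langle\omega,y\rangle+\psi_{\Gamma_i}(z),\qquad X=[-2\sqrt K,2\sqrt K]^{d-1}\times[0,Z],$$

with $y_0=(1,\ldots,1)$ and $z_0=0$. These instances are compatible. The optimality gap in instance $i$ is $\frac12\|y\|^2+\Delta_{\Gamma_i}(z)$. Step 2 sets $y_t$ equal to the mean of the current sample.

Second, we bound the benchmark. A fresh sample of size $N$ gives $\mathbb E[\frac12\|y_t\|^2]\le(d-1)/N$. If $N\ge64(d-1)m_i$, Markov's inequality shows that $\frac12\|y_t\|^2\le1/(8m_i)$ with probability at least $7/8$. By Lemma 1(ii), one such iteration is sufficient for instance $i<d$.

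In instance $d$, any $24K$ or more iterations reduce $\Delta_{\Gamma_d}$ to at most $\Gamma_d-3Ks^2=1-1/(8m)$. Hence, $24K$ iterations of size one followed by one of size $64(d-1)m$ are sufficient. In all cases, instance $i$ has $V_1\le64\,d\,m_i$.

Third, we bound the cost of the policy. Run it on all $d$ instances with the same sample points and random numbers. By Lemma 1(i) and locality, the runs agree through iteration $K$.

For $1\le i<d$, let $\tau_i$ be the number of iterations $t\le K$ with $N_t\le m_i$, and set $\tau_0=0$ and $\tau_d=K$. Since the policy is nondecreasing, the iterations counted by $\tau_i$ are the first $\tau_i$.

The $i$-th component of $y_t$ equals $(2m_il/N_t-1)/\sqrt{m_i}$ for some integer $l\ge0$. If $N_t\le m_i$, its absolute value is at least $1/\sqrt{m_i}$, whatever the sample. The same bound holds for $y_0$. For $i<d$ and $0\le t\le\tau_i$, the optimality gap of $x_t$ in instance $i$ is therefore at least

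$$\frac1{2m_i}+1-\frac1{4m_i}-\frac1{8m}>1.$$

In instance $d$, the gap is at least $\Gamma_d-Ks^2>1$ for all $t\le\tau_d$.

Let $C^{(i)}$ be the cost $C_1$ in instance $i$. Every iteration in $(\tau_{i-1},\tau_i]$ costs at least $m_{i-1}$, so $C^{(i)}\ge(\tau_i-\tau_{i-1})m_{i-1}$. Consequently,

$$\sum_{i=1}^d\frac{\mathbb E[C^{(i)}]}{m_{i-1}}\ge K.$$

By (4) and $m_i\le2K^{a_i}$, some $i$ then satisfies

$$\mathbb E[C^{(i)}]\ge\frac{Km_{i-1}}d\ge\frac{K^{pa_i}}d\ge\frac{m_i^p}{4d}.$$

The conclusion follows with $v=m_i\ge K^{1/p}\ge\sqrt K$. □

The smallest test problem in [14] has seven variables, and $p_7>1.99$. For $K\ge10$, the choice $d=\lceil\ln\ln K/\ln(3/2)\rceil$ gives $2-p_d\le1/\ln K$ and hence $v^{p_d}\ge v^2/e$. Thus $O(\ln\ln K)$ variables suffice to square the cost, up to a factor of order $(\ln\ln K)^3$.

### 3.3 General Floors and Relaxed Tolerances

In Theorem 1, the policy may miss the tolerance by only a small amount. We next remove this weakness by asking the policy only for a $\Lambda$-optimal solution, while the benchmark must still deliver a 1-optimal one. The new construction also gives the exact order for nondecreasing policies and covers all floors. It requires a high dimension.

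**Theorem 2** *Let $\Lambda\in\mathbb N$, let $q$ be the least positive integer with $8^q\ge\Lambda$, and let $J\ge q+3$ be an integer. There is a finite family of compatible instances in dimension $2^{12J}+1$ with the following property. For every floor $\varphi$ and every local policy that respects $\varphi$, one of the instances and some $v\in[2^J,8^J]$ satisfy*

$$V_1\le400\,\Lambda\,v\qquad\text{and}\qquad\mathbb E[C_\Lambda]\ge\frac{v\,\varphi(v)}{36\,\Lambda^{1/3}}.$$

The objective in $y$ is now a radial function with a nearly flat bottom of unknown radius. Sampling error keeps the iterates away from the bottom, so the policy cannot learn the radius without increasing the sample size. We set

$$n=2^{12J},\qquad R=4^J,\qquad\sigma^2=16\cdot8^J,$$

and, for $j=q,\ldots,J-1$,

$$w_j=4^j,\qquad m_j=8^{J-j},\qquad v_j=2^jm_j=8^J/4^j.$$

Here $w_j$ is the radius of the bottom, $m_j$ is a sample size too small to reveal it, and $v_j$ is the order of a cost that suffices to reach it.

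We apply Lemma 1 with $K=v_q$, $s^2=1/(4K)$, $\bar\Gamma=\Lambda+1$, and $\mu=\min\{s/(2Z),1/(2R^2)\}$. For $r\in[0,R]$, we define

$$g_j(r)=\max\big\{\mu r,\ \min\{\sqrt r,\ r-w_j\}\big\},\qquad G_j(r)=-\int_r^Rg_j(u)\,du.$$

Since $w_j\ge4$, we have $r-w_j\ge r/2\ge\sqrt r\ge\mu r$ on $[2w_j,R]$. Hence,

$$g_j(r)=\sqrt r\quad\text{and}\quad G_j(r)=G_q(r)\qquad\text{for }r\in[2w_j,R].\tag{5}$$

Let $\omega$ be uniformly distributed on $\{\pm\sigma e_1,\ldots,\pm\sigma e_n\}$, where the $e_i$ are the coordinate vectors of $\mathbb R^n$. Let $X=\{y\in\mathbb R^n\mid\|y\|\le R\}\times[0,Z]$ and $x_0=(Re_1,0)$. The family consists of the *short instances*

$$F(y,z,\omega)=G_j(\|y\|)-\langle\omega,y\rangle+\psi_{1/2}(z),\qquad j=q,\ldots,J-1,$$

and the *long instance*

$$F(y,z,\omega)=G_q(\|y\|)-\langle\omega,y\rangle+\psi_{\Lambda+1}(z).$$

The function $g_j$ is continuous and piecewise smooth, with $g_j(0)=0$. Its piece $\sqrt r$ is active only where $r>w_j\ge4$, so all its slopes lie in $[\mu,1]$. It follows that $G_j(r)-\mu r^2/2$ and $r^2/2-G_j(r)$ are convex and nondecreasing. Their compositions with the norm are then convex. Hence, Assumption 1 holds and the instances are compatible.

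If $\bar\omega_t$ denotes the mean of the current sample, Step 2 obtains $y_t$ by projecting

$$u_t+\bar\omega_t,\qquad u_t:=\Big(1-\frac{g_j(\|y_{t-1}\|)}{\|y_{t-1}\|}\Big)y_{t-1},\tag{6}$$

onto the ball of radius $R$, where $u_t=0$ if $y_{t-1}=0$.

**Lemma 2** *For each $j\in\{q,\ldots,J-1\}$ there is a nondecreasing schedule with total size at most $332v_j$ and the following property. From any starting point in the ball, the recursion (6) with fresh samples of any prescribed sizes at least as large as those in the schedule ends, with probability at least $7/8$, at a point $y$ with $G_j(\|y\|)-G_j(0)\le1/2$.*

**Proof:** See Appendix. □

**Proof of Theorem 2:** First, we bound the benchmark. By Lemmas 1(ii) and 2, short instance $j$ has $V_1\le332v_j$. In the long instance, $64\Lambda K$ iterations reduce $\Delta_{\Lambda+1}$ to zero. Placing that many iterations of size one before the schedule of Lemma 2 gives $V_1\le64\Lambda K+332K\le400\Lambda K$.

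We associate $v=v_j$ with short instance $j$ and $v=K$ with the long instance. All these numbers lie in $[2^J,8^J]$, and $V_1\le400\Lambda v$ in each case.

Second, we show that small samples do not reveal the bottom. Run the policy on all instances with the same sample points and random numbers. Below, $x_t$ and $N_t$ refer to the run on the long instance. Let $\tau_j$ be the number of iterations $t\le K$ with $\bar N_t\le m_j$, and set $\tau_J=0$. Then $\tau_J\le\tau_{J-1}\le\cdots\le\tau_q\le K$.

The first $\tau_q$ iterations draw at most $S:=Km_q\le64^J/32$ points. Let $E$ be the event that $y_0,\omega_1,\ldots,\omega_S$ are mutually orthogonal. Each pair fails to be orthogonal with probability $1/n$, so

$$\Pr(E)\ge1-S^2/n\ge1-2^{-10}>17/18.$$

We claim that, on $E$,

$$\|y_t\|\ge4w_j\qquad\text{for }0\le t\le\tau_j\text{ and }q\le j<J.\tag{7}$$

Write $r=4w_j$. The claim holds for $t=0$ since $r\le R$. Suppose that it holds for $t-1$, where $t\le\tau_j$.

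By (6), both $u_t$ and $\bar\omega_t$ are nonnegative combinations of $y_0,\omega_1,\ldots,\omega_S$. On $E$, this gives

$$\langle u_t,\bar\omega_t\rangle\ge0\qquad\text{and}\qquad\|\bar\omega_t\|^2=\sigma^2/N_t\ge\sigma^2/m_j=2r^{3/2}.$$

By (5) and the induction hypothesis, $\|u_t\|\ge r-\sqrt r$. Therefore,

$$\|u_t+\bar\omega_t\|^2\ge(r-\sqrt r)^2+2r^{3/2}\ge r^2.$$

Projection onto the ball of radius $R\ge r$ preserves this bound, which proves (7).

Third, we bound the costs on $E$. By (5), (7), Lemma 1(i), and locality, the run on short instance $j$ agrees with the run on the long instance through iteration $\tau_j$. None of $x_0,\ldots,x_{\tau_j}$ is $\Lambda$-optimal for short instance $j$, because

$$G_j(4w_j)-G_j(0)\ge\int_{2w_j}^{4w_j}\sqrt u\,du>8^j\ge\Lambda.$$

Every iteration $t\in(\tau_{j+1},\tau_j]$ has $\bar N_t\ge m_j/8$. This includes the case $j=J-1$, where $m_j/8=1$. By (1), such an iteration costs at least $\varphi(m_j)/8$. Hence, the cost $C_\Lambda$ in short instance $j$, which we denote by $C^{(j)}$, satisfies

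$$C^{(j)}\ge(\tau_j-\tau_{j+1})\,\varphi(m_j)/8\quad\text{on }E.$$

In the long instance, Lemma 1(i) shows that the optimality gap is at least $\Lambda+3/4$ through iteration $K$. Every iteration in $(\tau_q,K]$ costs at least $\varphi(m_q)$. Hence, the cost in that instance satisfies $C^{\rm long}\ge(K-\tau_q)\varphi(m_q)$.

Adding the lengths of the intervals and taking expectations, we obtain

$$\frac{17}{18}K\le\frac{\mathbb E[C^{\rm long}]}{\varphi(m_q)}+8\sum_{j=q}^{J-1}\frac{\mathbb E[C^{(j)}]}{\varphi(m_j)}.\tag{8}$$

Finally, let $\rho$ be the largest value of $\mathbb E[C_\Lambda]/(v\varphi(v))$ over the family. By (1), $\varphi(v_j)\le2^j\varphi(m_j)$. Moreover, $\sum_{j\ge q}2^jv_j\le2\cdot2^qK$. The right-hand side of (8) is therefore at most

$$\rho\Big(2^qK+8\sum_{j=q}^{J-1}2^jv_j\Big)\le17\cdot2^q\rho K.$$

Thus $\rho\ge1/(18\cdot2^q)$. Since $2^q\le2\Lambda^{1/3}$, the conclusion follows. □

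In both constructions, $\theta=1-\mu$ is a valid rate of convergence coefficient for every instance, and the variance of $F$ at the minimizer is the same in all of them. The bounds therefore persist if the policy of [14] is given this coefficient, this variance, and exact objective values in place of its estimates. The quantity that it cannot learn in time is $f^*$.

## 4 Policies that Attain the Lower Bound

We consider two open-loop policies. The *additive policy* uses a fresh sample of size $N_t=t$ in iteration $t$. The second policy repeatedly lowers the sample size and raises it again.

**Algorithm 2 (Cyclic Policy)**

**Data.** A floor $\varphi$.

**Step 0.** Set $c=1$.

**Step 1.** For $l=c,c-1,\ldots,1$, carry out one iteration of Algorithm 1 with a fresh sample of size $\lceil\max\{c/l,\varphi(c)\}\rceil$.

**Step 2.** Replace $c$ by $2c$ and go to Step 1, keeping the current iterate.

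No sample size up to the end of cycle $c$ exceeds $c$, and all sizes in that cycle are at least $\varphi(c)$. Hence, the policy respects $\varphi$.

**Theorem 3** *For every instance and every $\epsilon>0$ with $V_\epsilon<\infty$, the additive policy satisfies $\mathbb E[C_\epsilon]\le5V_\epsilon^2$, and Algorithm 2 satisfies*

$$\mathbb E[C_\epsilon]\le90\,V_\epsilon\big(\varphi(V_\epsilon)+\ln V_\epsilon\big).$$

**Proof:** Let $M_1\le\cdots\le M_T$ be a sufficient schedule with total size $V=V_\epsilon$. Then $T\le V$, and monotonicity gives

$$M_{T-l+1}\le V/l,\qquad l=1,\ldots,T.\tag{9}$$

Under the additive policy, divide the iterations after the first $V$ into blocks of length $T$. Given the past, each block ends in $X^*_\epsilon$ with probability at least $7/8$. The number $H$ of blocks needed is thus dominated by a geometric random variable with success probability $7/8$. The cost is at most $V^2(1+H)^2$, and $\mathbb E[(1+H)^2]\le233/49<5$.

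For Algorithm 2, let $\Psi(v)=v(\varphi(v)+\ln v)$. By (1), $2\Psi(v)\le\Psi(2v)\le6\Psi(v)$ for $v\ge1$. Cycle $c$ costs at most

$$c(1+\ln c)+c\varphi(c)+c\le3\Psi(c).$$

Let $c_0<2V$ be the first power of two that is at least $V$. The cycles before $c_0$ cost at most $3\Psi(c_0)$ in total. By (9), the last $T$ sample sizes of any cycle $c\ge c_0$ are at least $M_1,\ldots,M_T$, respectively. Given the past, such a cycle ends in $X^*_\epsilon$ with probability at least $7/8$. Consequently,

$$\mathbb E[C_\epsilon]\le3\Psi(c_0)\Big(1+\sum_{i=0}^\infty(6/8)^i\Big)=15\Psi(c_0)\le90\Psi(V).\qquad\square$$

We call a nondecreasing function $B$ a *guarantee* for a policy if $\mathbb E[C_1]\le B(V_1)$ for all instances, in all dimensions, that satisfy Assumption 1 and have $V_1<\infty$.

**Corollary 1** *Let $\varphi$ be a floor. Every guarantee $B$ for a local policy that respects $\varphi$ satisfies*

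$$\limsup_{v\to\infty}\frac{B(v)}{v\varphi(v)}>0.$$

*If $\ln v=O(\varphi(v))$, then Algorithm 2 has a guarantee of order $v\varphi(v)$. In particular, the best possible exponent is $1+\gamma$ for $\varphi(v)=v^\gamma$ with $\gamma\in(0,1]$, and it is 2 for nondecreasing policies.*

**Proof:** Theorem 2 with $\Lambda=1$, together with (1), gives arbitrarily large $v$ with

$$B(400v)\ge\frac{v\varphi(v)}{36}\ge\frac{400v\,\varphi(400v)}{36\cdot400^2}.$$

The remaining statements follow from Theorem 3. □

In view of (2), the lower bound in Corollary 1 also holds for guarantees stated in terms of $J^*_1$. Taking $\varphi\equiv1$ in Theorem 3 gives a direct comparison of implementable policies. For every local nondecreasing policy there are arbitrarily large $v$ and instances on which its expected cost is at least $v^2/36$, while that of Algorithm 2 is $O(v\ln v)$.

## 5 Conclusions

For the projected gradient method with constant step size on smooth, strongly convex stochastic programs, no local policy with nondecreasing sample sizes can guarantee a cost of smaller order than the square of the optimal value of the sample-size control problem. Relative to the benchmark $V_\epsilon$, the square is the exact order, and the additive policy attains it. Better estimation from observations at the iterates cannot improve this order. Allowing the sample size to decrease does improve it, and Corollary 1 gives the exact trade-off for floors that grow at least logarithmically.

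These are worst-case statements at a fixed tolerance, and the instances become more ill-conditioned as the cost grows. They do not conflict with the asymptotic optimality of increasing schedules on a fixed instance, or with the numerical results in [14]. We have not determined whether $p_d$ is the best exponent in dimension $d$, or whether Theorem 2 holds in a fixed dimension.

## Appendix

**Proof of Lemma 1.** We note that $\mu\le1/2$. For $b\in[0,Z-s]$, consider

$$\psi(z)=-sz+\frac\mu2z^2+\frac{1-\mu}2\max\{z-b,0\}^2.$$

Its curvature is $\mu$ to the left of $b$ and 1 to the right, and $\psi'\in[-s,-s/2]$ on $[0,b]$. A gradient step maps $z$ to

$$s+(1-\mu)\min\{z,b\}\in[0,Z],\tag{10}$$

so the projection is inactive. The minimizer is $z^*=s+(1-\mu)b\ge b$, and

$$\psi(0)-\psi(z^*)=sb-\tfrac12\mu b^2+\tfrac12(s-\mu b)^2\in\big[sb/2,\ sb+s^2/2\big].$$

This quantity is continuous in $b$. It equals $s^2/2$ at $b=0$ and is at least $\bar\Gamma$ at $b=Z-s$. We choose $b$ so that it equals $\Gamma$ and let $\psi_\Gamma=\psi$. Then $sb\ge\Gamma-s^2/2$, so $b\ge(K+\frac12)s$.

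If $z_0=0$, then (10) gives $z_t\le ts$. For $t\le K$, the iterates thus lie in $[0,Ks]$, near which every $\psi_\Gamma$ equals $-sz+\mu z^2/2$. Moreover, $\Delta_\Gamma(z_t)\ge\Gamma-sz_t\ge\Gamma-Ks^2$. This proves (i).

For (ii), we observe that $\Delta_\Gamma\le\Gamma$ on $[0,b]$. A step from $z\in[0,b]$ decreases $\psi_\Gamma$ by at least $\psi_\Gamma'(z)^2/2\ge s^2/8$. A step from $z\ge b$ ends at $z^*$, where the iterates then remain. □

**Proof of Lemma 2.** The schedule has phases $i=J-1,J-2,\ldots,j$. Phase $i$ consists of $7\cdot2^i$ iterations of size $32m_i$. The phases are followed by one iteration of size $32v_j$. The schedule is nondecreasing and has at most $7\cdot2^J$ iterations. Its total size is

$$224\sum_{i=j}^{J-1}v_i+32v_j\le332v_j.$$

First, we control the random fluctuations. For an iteration with a fresh sample $\omega'_1,\ldots,\omega'_N$, let

$$D_t:=\|u_t+\bar\omega_t\|^2-\|u_t\|^2-\frac{\sigma^2}N=\frac2N\sum_l\langle u_t,\omega'_l\rangle+\frac2{N^2}\sum_{l<l'}\langle\omega'_l,\omega'_{l'}\rangle.$$

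Given the past, the terms on the right have mean zero and are uncorrelated, because the sample points are independent and symmetric. Since $\|u_t\|\le R$ and $J\ge4$,

$$\mathbb E[D_t^2]\le\frac{4\sigma^2R^2+2\sigma^4}n=\frac{64\cdot128^J+512\cdot64^J}{4096^J}\le\frac{128}{32^J}.$$

By Chebyshev's inequality and a union bound, $D_t\le1$ in all iterations with probability at least $1-896/16^J>7/8$. We work on this event.

Second, we follow the radius. Let $r$ and $r'$ be the values of $\|y\|$ before and after an iteration. Since $0\le r-g_j(r)\le\max\{r-\sqrt r,w_j\}$,

$$(r')^2\le\max\{r-\sqrt r,\,w_j\}^2+\sigma^2/N+1.\tag{11}$$

In phase $i$, put $a=4^i\ge w_j$. Then $\sigma^2/N+1\le a^{3/2}/2+1\le a^{3/2}$. With $h=\max\{r-\sqrt r,a\}$, inequality (11) gives

$$r'\le h+\frac{a^{3/2}}{2h}\le h+\frac{\sqrt a}2\le\max\Big\{r-\frac{\sqrt a}2,\ a+\frac{\sqrt a}2\Big\}.$$

The last inequality uses that $h=r-\sqrt r$ implies $r\ge a$.

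The phase has $7\sqrt a$ iterations. If it starts with radius at most $4a+\sqrt a$, it therefore ends with radius at most $a+\sqrt a/2$. This is the starting condition for the next phase, in which $a$ is replaced by $a/4$. The first phase starts with radius at most $R=4a$. By induction, phase $j$ ends with $r\le w_j+\sqrt{w_j}/2$, and hence with $r-\sqrt r\le w_j$.

In the last iteration, $\sigma^2/N+1\le w_j/2+1\le w_j$. By (11), $(r')^2\le w_j^2+w_j$, so $r'\le w_j+1/2$. Since $g_j(u)\le\mu u+\max\{u-w_j,0\}$, we conclude that

$$G_j(r')-G_j(0)\le\frac{\mu R^2}2+\frac18\le\frac12.\qquad\square$$
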